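# Unifying Perturbation and Gradient Based Explanations at Every Query Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Post hoc explanations are computed from finitely many queries to a model. Agarwal et al. (2021) proved that SmoothGrad, which queries gradients, and C-LIME, which queries only values, agree in the limit of infinitely many queries. We strengthen this to a sharp comparison of all methods of the two kinds at every budget $n$. Consider models on $\mathbb R^d$ whose gradient has mean square at most one. We show that the optimal squared error for the common explanation is of order $n^{-1-2/d}$ with gradient queries and $\min\{1,(1+d/k)\,n^{-1-2/d}\}$ with value queries. Here $k$ is the least positive integer with $\binom{d+k}{k}\ge n$. All constants are absolute, and the lower bounds allow adaptive, randomized, noiseless queries. For Lipschitz models the same rates hold, up to a factor $\ln(2k)$ in the lower bound for adaptive value queries. We also show that SmoothGrad and C-LIME are optimal at polynomial budgets, and we determine the optimal sample complexity for bounded models.

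## 1 Introduction

Someone who audits a predictive model often needs to know which features drove a given prediction. The tools available depend on the access granted. *Gradient based* methods such as SmoothGrad (Smilkov et al., 2017) differentiate the model. *Perturbation based* methods such as LIME (Ribeiro et al., 2016) only evaluate it.

Agarwal et al. (2021) connected the two families. They showed that SmoothGrad and C-LIME, a continuous version of LIME, have the same large sample limit, and they gave sufficient sample sizes for reaching it. Later work placed further methods in a common framework and gave more convergence guarantees (Han et al., 2022; Tan et al., 2023).

These results do not say what is lost, at a finite budget, when gradients are withheld. Standard estimators of the limit have squared error $O(1/n)$ from gradients and $O(d/n)$ from values. The factor $d$ is not obviously necessary. The model returns exact values, so a method may take finite differences, extrapolate, and adapt its queries to earlier answers. Lower bounds for regression with independent noise do not cover such methods.

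We determine the cost of withholding gradients. To our knowledge, these are the first matching upper and lower bounds for this problem. Our contributions are as follows.

- We find the optimal error of both families for every $n$ and $d$, up to absolute constants (Theorem 1). Their squared errors differ by a factor of order $d$ at polynomial budgets $n\ge d$. They become comparable only at exponential budgets.
- We extend the lower bounds to Lipschitz models (Theorem 2). Only the bound for adaptive value queries loses a factor, which is constant at polynomial budgets and always $O(\log\log(3n))$.
- We sharpen the convergence guarantees for SmoothGrad and C-LIME, and conclude that each is optimal in its family at polynomial budgets (Theorem 3).
- For bounded models, we show that C-LIME is optimal at every budget above a constant multiple of $d$ (Theorem 4).

## 2 Preliminaries

Fix a point $x\in\mathbb R^d$ to be explained and a scale $\sigma>0$. Let $a,a_1,\dots,a_n$ be independent draws from $\mathcal N(x,\sigma^2I)$. Norms of vectors and tensors are Euclidean. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

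### 2.1 SmoothGrad and C-LIME

For a model $f:\mathbb R^d\to\mathbb R$, SmoothGrad returns
$$\mathrm{SG}_n^f=\frac1n\sum_{i=1}^n\nabla f(a_i).$$
C-LIME returns the slope $\text{C-LIME}_n^f$ of the least squares affine fit to the pairs $(a_i,f(a_i))$. The common limit identified by Agarwal et al. is
$$\Phi(f)=\sigma^{-2}\,\mathbb E[(a-x)f(a)].$$

### 2.2 Our Setting and Assumptions

We consider three classes of models:

- $\mathcal W$ consists of the locally Lipschitz $f$ with $\mathbb E\|\nabla f(a)\|^2\le L^2$.
- $\mathcal L\subset\mathcal W$ consists of the $L$-Lipschitz $f$.
- $\mathcal B$ consists of the measurable $f$ with values in $[-1,1]$.

The last two correspond to the assumptions in the finite sample results of Agarwal et al. Every $f\in\mathcal W$ is square integrable by the Gaussian Poincaré inequality, and satisfies $\Phi(f)=\mathbb E\nabla f(a)$ by Stein's lemma.

A *value query* at $z\in\mathbb R^d$ returns $f(z)$. A *gradient query* returns $f(z)$ and, if it exists, $\nabla f(z)$. A *method* is a measurable randomized procedure that makes at most $n$ queries and outputs a vector. Its queries may depend on earlier answers. If they do not, the method is *nonadaptive*.

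**Definition 1.** For a class $\mathcal F$, let $e_{\rm val}(n,\mathcal F)$ be the infimum of all $\epsilon$ such that some method with $n$ value queries is, for every $f\in\mathcal F$, within $\epsilon$ of $\Phi(f)$ with probability at least $9/10$. Define $e_{\rm grad}(n,\mathcal F)$ in the same way with gradient queries.

Throughout, we write
$$B(j)=\binom{d+j}{j},\qquad k=k(n,d)=\min\{j\ge1: B(j)\ge n\}.$$
Thus $k$ is roughly the degree of a polynomial that can be fitted with $n$ queries.

## 3 Equivalence at Finite Budgets

We first give the optimal errors on $\mathcal W$, and then turn to the smaller class $\mathcal L$.

### 3.1 Optimal Rates

**Theorem 1.** *For all integers $n,d\ge1$,*
$$e_{\rm grad}(n,\mathcal W)^2\asymp L^2\,n^{-1-2/d},\qquad
e_{\rm val}(n,\mathcal W)^2\asymp L^2\min\Big\{1,\ \Big(1+\frac dk\Big)n^{-1-2/d}\Big\}.$$
*Both rates are attained in mean square by nonadaptive methods. The first lower bound holds even if a query reveals the germ of $f$ at the query point, and hence all its derivatives there.*

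*Proof sketch.* For the upper bound, we spend half the budget on a surrogate that is piecewise constant in the radius and polynomial of degree about $k$ in the direction. We explain the surrogate exactly and estimate the remainder by importance sampling.

For the gradient lower bound, we place bumps with random signs on about $n$ disjoint regions. The regions are chosen so that no dimension dependent constant is lost.

For the value lower bound, we hide a linear function under a random polynomial of degree $4k-1$ on the sphere. The noise in the Bayes estimate of the linear part is governed by a matrix of rank at most $n$. A small bias forces this matrix to have trace close to $d$, so its squared norm is at least of order $d^2/n$. The full proof is in Appendix A. ∎

For $n\ge d$, Theorem 1 gives
$$\frac{e_{\rm val}(n,\mathcal W)^2}{e_{\rm grad}(n,\mathcal W)^2}\asymp 1+\frac dk .$$
If $n\le d^A$ for a fixed $A$, then $k$ is bounded in terms of $A$, and the ratio is of order $d$. Beyond this range, the usual rate $d/n$ for value queries can be improved by a factor of order at least $k$. As $d\to\infty$, the ratio stays bounded if and only if $\ln n=\Omega(d)$.

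### 3.2 Lipschitz Models

The class $\mathcal W$ permits large gradients on small sets. The next result shows that the separation does not depend on such models.

**Theorem 2.** *For all integers $n,d\ge1$:*

*(a) $e_{\rm grad}(n,\mathcal L)^2\asymp L^2n^{-1-2/d}$.*

*(b) Among nonadaptive methods with value queries, the optimal squared error on $\mathcal L$ is $\asymp L^2\min\{1,(1+d/k)n^{-1-2/d}\}$.*

*(c) Among all methods with value queries,*
$$e_{\rm val}(n,\mathcal L)^2\ge cL^2\min\Big\{1,\ \Big(1+\frac d{k\ln(2k)}\Big)n^{-1-2/d}\Big\}.$$

*Proof sketch.* The bumps used for Theorem 1 are Lipschitz, which gives (a). The largest gradient of the random polynomial exceeds its typical gradient by a factor $O(\sqrt{\ln(2k)})$, which gives (c). For (b), we modify the polynomial on a set of exponentially small measure, which nonadaptive queries are unlikely to hit. See Appendix A. ∎

Part (c) matches the upper bound when $n\le d^{O(1)}$ and when $n\ge e^{\Omega(d)}$. Between these ranges we have not been able to remove the factor $\ln(2k)$.

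## 4 Convergence Analysis

We now compare SmoothGrad and C-LIME with the optimal rates.

**Theorem 3.** *Let $0<\delta\le1/2$ and $n\ge C(d+\ln(1/\delta))$. Each of the following holds with probability at least $1-\delta$.*

*(a) If $f\in\mathcal L$, then*
$$\|\mathrm{SG}^f_n-\Phi(f)\|^2\le CL^2\frac{\ln(1/\delta)}n,\qquad \|\text{C-LIME}^f_n-\Phi(f)\|^2\le CL^2\frac{d+\ln(1/\delta)}n.$$

*(b) If $f\in\mathcal W$, these squared errors are at most $CL^2/(n\delta)$ and $CL^2d/(n\delta)$ respectively.*

*(c) If $f\in\mathcal B$, the bound for C-LIME in (a) holds with $1/\sigma$ in place of $L$.*

*Proof sketch.* This is a standard least squares analysis. We center at $x$ and subtract the best affine approximation of $f$. The error is then an inverse Gram matrix applied to an average of centered vectors, and we bound the two factors separately. See Appendix B. ∎

In particular, the two empirical explanations of a Lipschitz model differ by at most $CL\sqrt{(d+\ln(1/\delta))/n}$. Letting $n\to\infty$ recovers the equivalence of Agarwal et al. in this setting.

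By Theorems 1 and 2, for $Cd\le n\le d^A$ each method is optimal in its family on both $\mathcal W$ and $\mathcal L$, up to a constant depending only on $A$.

## 5 Bounded Models

For models that are only bounded, there is no improvement over C-LIME even at very large budgets.

**Theorem 4.** *For all integers $n,d\ge1$, we have $e_{\rm val}(n,\mathcal B)^2\asymp\sigma^{-2}\min\{1,d/n\}$.*

The proof is in Appendix C. For $\epsilon\le c/\sigma$, the sample complexity is therefore $\Theta(d/(\sigma\epsilon)^2)$, and C-LIME attains it.

By comparison, Theorem 3 of Agarwal et al. asks for
$$n\ge \frac{C\,d\ln(d/\delta)}{\min(\epsilon\sigma^2,\ \epsilon\sigma^3/\|x\|,\ \|x\|,\ 1/\sigma^2)^2}.$$
Our bound removes the factor $\ln d$ and all dependence on $x$. It also replaces $\sigma^{-4}$ by $\sigma^{-2}$. This is an improvement for small $\sigma$ and a correction for large $\sigma$: with $\|x\|=1$, $\sigma^2\gg\ln(10d)$ and $\epsilon\to0$, the displayed sample size falls below the lower bound of Theorem 4.

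## 6 Related Work

**Analyzing explanations.** The closest work is Agarwal et al. (2021). Garreau and von Luxburg (2020) compute the limit of tabular LIME. Han et al. (2022) and Tan et al. (2023) unify several methods as local function approximation, and the latter prove upper bounds on sample complexity. Karakaya and Ercetin (2026) give information theoretic limits for a different problem, the recovery of sparse explanations from masked queries.

**Derivative free optimization.** The vector $\Phi(f)$ is the gradient of the Gaussian smoothing of $f$. Estimators of smoothed gradients are well studied, and the upper rate $d/n$ is known in that literature (Nesterov and Spokoiny, 2017; Shamir, 2017; Berahas et al., 2022). Zhang et al. (2026) and Xia and Yuan (2026) prove lower bounds for optimization from exact values. For stochastic oracles, Xia and Yuan also use Gaussian features to stop correlated queries from cancelling the noise, as our random polynomial does. Their targets are minimizers or stationary points, and their hard instances for exact values require the dimension to grow polynomially with the accuracy parameter $1/\epsilon$ to give the rate $d/\epsilon^2$.

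**Numerical integration.** In fixed dimension, the exponent $-1-2/d$, the use of surrogates to reduce variance, and the random sign argument are classical (Bakhvalov, 1959; Novak, 1988). Goda et al. (2022) treat Gaussian Sobolev spaces on the line. The factor $1+d/k$ is invisible in such results, because $k\to\infty$ when $d$ is fixed. We fit our surrogate using Dolbeault and Cohen (2022). Our rank argument is a vector valued relative of the Schur product technique of Vybíral (2020) and Hinrichs et al. (2021). It places the output index inside the matrix, which is what yields the factor $d$.

## 7 Future Work

The main open question is whether the factor $\ln(2k)$ in Theorem 2(c) can be removed. Our optimal method for superpolynomial budgets economizes on queries only, and we make no claim about its running time. It would also be useful to find the optimal rates for sparse explanations and for non-Gaussian perturbations.

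## A Proofs of Section 3

Replacing $f$ by $z\mapsto f(x+\sigma z)/(\sigma L)$ divides $\Phi(f)$ by $L$. We may therefore take $x=0$ and $\sigma=L=1$. Let $\gamma$ be the standard Gaussian measure, $Z\sim\gamma$, and $\mathbb S$ the unit sphere. We write $\mathbb E_u$ for the uniform average over $u\in\mathbb S$. Then $\Phi(f)=\mathbb E[Zf(Z)]$, and $\|\Phi(f)\|\le1$ on $\mathcal W$.

**Lemma 1.** *We have*
$$\Big(1+\frac dk\Big)n^{-1-2/d}\asymp\frac{d^2}{nk(k+d)}.$$
*If $k\le d$, then $n\le4^d$ and $n\le(6d/k)^k$.*

*Proof.* Combine $B(k-1)\le n\le B(k)$ with $(1+j/d)^d\le B(j)\le e^d(1+j/d)^d$. This gives $\frac12(1+k/d)\le n^{1/d}\le e(1+k/d)$, and the first claim follows. If $k\le d$, then $B(k)\le2^{d+k}\le4^d$ and $B(k)\le(2ed/k)^k$. ∎

### A.1 Upper Bounds

Let $w(z)=\big(1+\big|\|z\|-\sqrt d\big|\big)^4$ and $d\mu=d\gamma/w$.

**Lemma 2.** *For every integer $j\ge1$ there is a space $V_j$ of bounded functions such that $\dim V_j\le8\sqrt{\min(j,d)}\,B(j)$ and, for all $f\in\mathcal W$,*
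$$\inf_{g\in V_j}\|f-g\|_{L^2(\mu)}^2\le\frac{5d}{j(j+d)}.$$

*Proof.* Write $z=ru$ with $u\in\mathbb S$. Put $t=|r-\sqrt d|$ and $M=\lceil\sqrt{j(j+d)/d}\,\rceil$. Let $t_i=i/(M-i)$ for $0\le i<M$, and $t_M=\infty$. On each side of $\sqrt d$, split the radii according to $t\in[t_i,t_{i+1})$. This gives at most $2M$ intervals.

Let $V_j$ consist of the functions that, for $r$ in each interval, equal a polynomial in $u$ of degree at most $j$. Such polynomials span a space of dimension at most $2\binom{d-1+j}{j}=2B(j)\,d/(d+j)$ on $\mathbb S$. Since $M\le2\sqrt{j(j+d)/d}$,
$$\dim V_j\le8\sqrt{\frac{jd}{j+d}}\;B(j),$$
which gives the dimension bound.

Let $\Pi$ be the orthogonal projection, on each sphere, onto polynomials of degree at most $j$. Let $R$ be the conditional expectation under $\gamma$ given $u$ and the interval containing $r$. Then $\Pi Rf\in V_j$. Orthogonality on each sphere gives
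$$\|f-\Pi Rf\|_{L^2(\mu)}^2\le\|f-\Pi f\|_{L^2(\mu)}^2+\|f-Rf\|_{L^2(\mu)}^2.$$

**Angular term.** If $d=1$, this term is zero. Otherwise, spherical harmonics of degree above $j$ have Laplace eigenvalue at least $(j+1)(j+d-1)\ge j(j+d)$. Since $r^2\le d(1+t)^2\le dw$,
$$\|f-\Pi f\|_{L^2(\mu)}^2\le\frac1{j(j+d)}\int\frac{r^2\|\nabla f\|^2}{w}\,d\gamma\le\frac d{j(j+d)}.$$

**Radial term.** Conditioned on an interval $J$, the radius has density $\pi(r)\propto r^{d-1}e^{-r^2/2}$. Let $P_J$ be the best constant in $\operatorname{Var}_\pi\phi\le P_J\,\mathbb E_\pi(\phi')^2$. Since $-(\ln\pi)''\ge1$, the Brascamp–Lieb inequality gives $P_J\le1$.

We also have $P_J\le|J|^2$. Indeed, Cauchy–Schwarz gives
$$\operatorname{Var}_\pi\phi\le|J|\int_J\phi'(s)^2\,\mathbb P_\pi(r\le s)\,\mathbb P_\pi(r\ge s)\,ds,$$
and by unimodality one of the two probabilities is at most $|J|\pi(s)$.

For $i\le M-2$, the length of the interval is at most $2(1+t_i)^2/M$. For $i=M-1$, we have $w\ge M^4$ on it. In both cases $P_J\le4M^{-2}\inf_Jw$. Applying this along each ray and summing over $J$ gives
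$$\|f-Rf\|_{L^2(\mu)}^2\le\frac4{M^2}\le\frac{4d}{j(j+d)}.\qquad∎$$

**Lemma 3** (Dolbeault and Cohen, 2022, Theorem 1). *There is an absolute constant $K\ge1$ with the following property. For every measure $\mu$ and every finite dimensional $V\subset L^2(\mu)$, there are a random set of at most $K\dim V$ points and a reconstruction map, both independent of $f$, that produce $g\in V$ from the values of $f$ at those points, with*
$$\mathbb E\|f-g\|_{L^2(\mu)}^2\le K\inf_{v\in V}\|f-v\|_{L^2(\mu)}^2\quad\text{for all }f\in L^2(\mu).$$

**Proposition 1.** *The upper bounds of Theorem 1 are attained in mean square by nonadaptive methods.*

*Proof.* We begin with value queries. The output $0$ has squared error at most $1$. This accounts for the minimum with $1$ and for all $n<2K$, so let $n\ge2K$.

We claim that there is a space $V$ with
$$K\dim V\le\frac n2,\qquad \inf_{v\in V}\|f-v\|^2_{L^2(\mu)}\le\frac{Cd}{k(k+d)}\quad(f\in\mathcal W).\tag{1}$$
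For $j\ge1$ we have $B(2j)/B(j)\ge(1+d/(2j))^j\ge(3/2)^{\min(j,d)}$. Fix an absolute integer $s$ with $(3/2)^{sy}\ge16K\sqrt y$ for all $y\ge1$, and put $j=\lfloor(k-1)/2^s\rfloor$.

If $j\ge1$, then $j\ge k/2^{s+1}$ and $2K\dim V_j\le B(2^sj)\le B(k-1)\le n$. So $V=V_j$ satisfies (1). If $j=0$, then $k\le2^s$, and the space of constants satisfies (1) by the Gaussian Poincaré inequality.

Obtain $g\in V$ from Lemma 3. Let $A=\mathbb E[\|Z\|^2w(Z)]$. Since $\|Z\|-\sqrt d$ is subgaussian with an absolute constant, $A\le Cd$. Independently draw $m=\lfloor n/2\rfloor$ points $Y_i$ from the law $A^{-1}\|z\|^2w(z)\,d\gamma(z)$, and output
$$\Phi(g)+\frac Am\sum_{i=1}^m\frac{Y_i\,(f-g)(Y_i)}{\|Y_i\|^2\,w(Y_i)}.$$
Given $g$, this estimate has mean $\Phi(f)$ and mean squared error at most $(A/m)\|f-g\|_{L^2(\mu)}^2$. By (1), its overall mean squared error is at most $Cd^2/(nk(k+d))$. Lemma 1 converts this to the stated rate.

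For gradient queries with $k\le d$, SmoothGrad has mean squared error at most $1/n\le16n^{-1-2/d}$. For $k>d$, the method above suffices, since $1+d/k\le2$. ∎

### A.2 Lower Bound for Gradient Queries

We use the following form of Bakhvalov's argument.

**Lemma 4.** *Suppose that $f_\xi=\sum_{i=1}^N\xi_ib_i$ belongs to $\mathcal F$ for all $\xi\in\{\pm1\}^N$. Suppose also that, for each query point, the answer depends on at most one $\xi_i$. Then the optimal squared error with $n$ queries is at least*
$$\frac14\min_{|J|\le n}\sum_{i\notin J}\|\Phi(b_i)\|^2.$$

*Proof.* Take $\xi$ uniform. Condition on the method's randomness and on the signs that its queries touch. These have indices in a set $J$ with $|J|\le n$, and the other signs remain independent and uniform. The error is $X=X_0+\sum_{i\notin J}\xi_i\Phi(b_i)$ with $X_0$ fixed.

Hence $\mathbb E\|X\|^2\ge\sum_{i\notin J}\|\Phi(b_i)\|^2$. Each coordinate satisfies $\mathbb EX_l^4\le3(\mathbb EX_l^2)^2$, so $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$. By the Paley–Zygmund inequality, $\|X\|^2\ge\frac14\mathbb E\|X\|^2$ with probability at least $3/16>1/10$. ∎

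**Proposition 2.** *Even if queries reveal germs, the optimal squared error on $\mathcal L$ is at least $cn^{-1-2/d}$.*

*Proof.* We construct nonnegative $1$-Lipschitz functions $b_1,\dots,b_N$ for which the sets $\{b_i>0\}$ are disjoint. Every signed sum is then $1$-Lipschitz, because a segment between two of these sets contains a common zero of the two functions.

For $\eta>0$, the functions $(b_i-\eta)_+$ have disjoint closed supports, so each germ involves at most one sign. Letting $\eta\to0$ shows that the bound of Lemma 4 holds for the $b_i$ themselves.

Put $m=\lceil\log_2(2n)\rceil$, so that $2n\le2^m<4n$.

**Case 1: $m\le d/6$.** By the Gilbert–Varshamov bound, there is a binary linear code of length $d$, size $N=2^m$ and distance at least $d/4$. View its words as vectors $v_i\in\{\pm d^{-1/2}\}^d$. Then $\langle v_i,v_j\rangle\le1/2$ for $i\ne j$. Set
$$b_i(z)=\tfrac12\Big(\min_{j\ne i}\langle v_i-v_j,z\rangle\Big)_+ .$$
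The cones $\{b_i>0\}$ partition $\mathbb R^d$ up to a null set. Sign changes by codewords permute them transitively, so each has measure $1/N$.

Almost everywhere on the $i$th cone, $\langle\nabla b_i,v_i\rangle\ge1/4$. Thus $\|\Phi(b_i)\|\ge1/(4N)$, and Lemma 4 gives the lower bound $c/n$.

**Case 2: $m>d/6$.** Let $s=\lceil d/6\rceil\le m$, and define
$$T(z)=s^{-1/2}\sum_{l\le s}|z_l|,\qquad D=\{z:T(z)\ge\sqrt d/8,\ \|z\|\le4\sqrt d\}.$$
We have $\mathbb ET(Z)=\sqrt{2s/\pi}\ge\sqrt d/4$ and $\mathbb ET(Z)^2\le s$. The Paley–Zygmund and Markov inequalities give $\gamma(D)\ge\frac1{2\pi}-\frac1{16}\ge\frac1{12}$.

Let $\rho=\sqrt d\,n^{-1/d}/100$, and take a maximal $\rho$-separated subset of $\mathbb R^d$. Keep the finitely many Voronoi cells that meet $D$. A cell $Q$ with center $v$ is convex and lies between the balls of radii $\rho/2$ and $\rho$ about $v$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so
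$$\gamma(Q)\le(e\rho^2/d)^{d/2}\le\frac1{60n}.$$
Choose a point of $Q\cap D$, and let $\omega_Q=s^{-1/2}(\pm1,\dots,\pm1,0,\dots,0)$ carry the signs of its first $s$ coordinates. The diameter of $Q$ is at most $\sqrt d/50$. Hence $\langle\omega_Q,z\rangle\ge\sqrt d/10$ and $\|z\|\le5\sqrt d$ throughout $Q$.

Let $b_Q(z)=\operatorname{dist}(z,\mathbb R^d\setminus Q)$, and shrink $Q$ about $v$ by the factor $1-1/(2d)$. By convexity, $b_Q\ge\rho/(4d)$ on the shrunken cell. The shrinking map has Jacobian at least $1/2$. It moves points by at most $\rho/(2d)$, so it changes the logarithm of the Gaussian density by at most $1/40$. It follows that $\mathbb Eb_Q(Z)\ge\rho\,\gamma(Q)/(9d)$, and therefore
$$\langle\omega_Q,\Phi(b_Q)\rangle\ge\frac{n^{-1/d}\,\gamma(Q)}{9000}.\tag{2}$$

There are at most $2^s<4n$ possible vectors $\omega_Q$. For each of them, greedily collect the corresponding cells into groups of measure at most $1/(30n)$, with all but one group having measure at least $1/(60n)$. This gives $N\le64n$ groups in total.

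Let $b_i$ be the sum of the $b_Q$ in group $i$, and let $\gamma_i$ be the measure of that group. By (2), $\|\Phi(b_i)\|\ge cn^{-1/d}\gamma_i$. Removing any $n$ groups leaves measure at least $\frac1{12}-\frac1{30}=\frac1{20}$. By Cauchy–Schwarz, the remaining groups satisfy $\sum\gamma_i^2\ge c/n$. Lemma 4 completes the proof. ∎

### A.3 Lower Bound for Value Queries

Let $p=2q+1\ge3$. Let $G$ be a tensor of order $p$ on $\mathbb R^d$ with independent $\mathcal N(0,1)$ entries, and let $\theta\sim\mathcal N(0,(d/n)I)$ be independent of $G$. For $u\in\mathbb S$, define
$$H(u)=\langle G,u^{\otimes p}\rangle,\qquad F(u)=\langle\theta,u\rangle+H(u).$$
The key step is that exact adaptive evaluations cannot separate $\theta$ from $H$.

**Lemma 5.** *If $\hat\theta$ is computed from at most $n$ adaptive evaluations of $F$, then*
$$\mathbb P\Big(\|\hat\theta-\theta\|\le\frac d{2\sqrt n}\Big)\le\frac{32}d.$$

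*Proof.* Fix the method's randomness, and pad its queries to $u_1,\dots,u_n$. Each answer is a linear functional of $(\theta,G)$, and that functional is determined by the earlier answers. By induction, the posterior is the Gaussian law that would result if the realized queries had been fixed in advance (see Traub et al., 1988).

The posterior covariance $\Gamma$ of $\theta$ thus satisfies $\Gamma\preceq(d/n)I$. Its trace is the error of the best linear estimate $\sum_jy_jF(u_j)$ for these fixed points:
$$\operatorname{tr}\Gamma=\min_{y_1,\dots,y_n\in\mathbb R^d}\Big\{\frac dn\Big\|I-\sum_jy_ju_j^\top\Big\|_F^2+\Big\|\sum_jy_j\otimes u_j^{\otimes p}\Big\|^2\Big\}.$$
Put $t=\sum_j\langle y_j,u_j\rangle$. The first term is at least $(d-t)^2/n$. The second term is the squared Frobenius norm of the square matrix
$$\sum_j\big(y_j\otimes u_j^{\otimes q}\big)\big(u_j^{\otimes(q+1)}\big)^\top .$$
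This matrix has rank at most $n$ and trace $t$. The absolute value of a trace is at most the sum of the singular values, so the second term is at least $t^2/n$. Therefore
$$\operatorname{tr}\Gamma\ge\min_t\frac{(d-t)^2+t^2}n=\frac{d^2}{2n}.$$

If $Y\sim\mathcal N(0,\Gamma)$, then $\operatorname{Var}\|Y\|^2=2\operatorname{tr}\Gamma^2\le2d^3/n^2$. Chebyshev's inequality gives $\mathbb P(\|Y\|^2\le d^2/(4n))\le32/d$. By Anderson's inequality, a shifted ball has no larger probability under the law of $Y$. Averaging over the answers and the method's randomness proves the claim. ∎

To treat Lipschitz models, we need local bounds on $H$. Let $\nabla_{\mathbb S}$ denote the spherical gradient. For $u\in\mathbb S$ and $\rho>0$, put
$$S_u=\frac1{\sqrt p}\sup_{\|v-u\|\le p^{-1/2}}\|\nabla_{\mathbb S}H(v)\|,\qquad
Y_{u,\rho}=\frac1{\rho\sqrt p}\sup_{\|v-u\|\le\rho}|H(v)-H(u)|,$$
where $v$ ranges over $\mathbb S$.

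**Lemma 6.** *Let $d\ge2$ and $t\ge0$. Each of $S_u$ and $Y_{u,\rho}$ exceeds $3\sqrt d+t$ with probability at most $e^{-t^2/2}$.*

*Proof.* By Gaussian concentration, it suffices to show that each variable is a $1$-Lipschitz function of $G$ with mean at most $3\sqrt d$.

The inequality $1-\lambda^p\le p(1-\lambda)$ on $[-1,1]$ gives $\|v^{\otimes p}-v'^{\otimes p}\|^2\le p\|v-v'\|^2$. So $Y_{u,\rho}$ is $1$-Lipschitz. Sudakov–Fernique comparison with $\sqrt p\langle Z,v\rangle$, applied to each sign, gives $\mathbb EY_{u,\rho}\le2\sqrt d$.

For a unit vector $\tau\perp v$, let
$$\ell_{v,\tau}=p^{-1/2}\sum_{i=1}^p v^{\otimes(i-1)}\otimes\tau\otimes v^{\otimes(p-i)}.$$
This is a unit tensor, and $S_u=\sup_{v,\tau}\langle G,\ell_{v,\tau}\rangle$ with $v$ in the cap about $u$. So $S_u$ is $1$-Lipschitz. With $\lambda=\langle v,v'\rangle$,
$$\langle\ell_{v,\tau},\ell_{v',\tau'}\rangle=\langle\tau,\tau'\rangle\lambda^{p-1}+(p-1)\langle\tau,v'\rangle\langle v,\tau'\rangle\lambda^{p-2}.$$
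Both $|\langle\tau,v'\rangle|$ and $|\langle v,\tau'\rangle|$ are at most $\|v-v'\|$. Also, $1-\alpha\beta\le(1-\alpha)+(1-\beta)$ for $\alpha,\beta\le1$. Hence
$$\|\ell_{v,\tau}-\ell_{v',\tau'}\|^2\le\|\tau-\tau'\|^2+3p\|v-v'\|^2.$$
Let $Z'$ be an independent copy of $Z$. Sudakov–Fernique comparison with $\langle Z,\tau\rangle+\sqrt{3p}\,\langle Z',v-u\rangle$ gives $\mathbb ES_u\le(1+\sqrt3)\sqrt d$. ∎

**Proposition 3.** *Suppose that $n\ge d$ and $k\le10^{-6}d$. With value queries, the optimal squared error is at least*

*(i) $cd/(kn)$ on $\mathcal W$;*

*(ii) $cd/(kn\ln(2k))$ on $\mathcal L$;*

*(iii) $cd/(kn)$ on $\mathcal L$ for nonadaptive methods.*

*Proof.* The hypothesis implies $d\ge10^6$. Take $p=4k-1$, and define
$$h(z)=\|z\|\,H(z/\|z\|),\qquad h(0)=0,\qquad f(z)=\langle\theta,z\rangle+h(z).$$
A query to $f$ can be answered with one evaluation of $F$.

**The explanation is close to $\theta$.** We have $\Phi(f)-\theta=d\,\mathbb E_u[uH(u)]$. For independent uniform $u,v\in\mathbb S$,
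$$\mathbb E\langle u,v\rangle^{4k}=\prod_{i=0}^{2k-1}\frac{2i+1}{d+2i}\le\Big(\frac{4k}d\Big)^{2k}.$$
By Lemma 1,
$$\mathbb E\|\Phi(f)-\theta\|^2=d^2\,\mathbb E\langle u,v\rangle^{4k}\le\frac{d^2}n\Big(\frac{96k}d\Big)^k\le10^{-4}\,\frac{d^2}n.$$
Thus, with probability at least $0.99$,
$$\|\Phi(f)-\theta\|\le\frac d{8\sqrt n}.\tag{3}$$

**Reduction.** Consider a method with error $\epsilon$ on the class in question. Suppose there are a number $\Lambda$ and a model $\tilde f$, determined by $(\theta,G)$, such that the following hold together with probability at least $0.9$:

- $\tilde f/\Lambda$ belongs to the class;
- $\|\Phi(\tilde f)-\theta\|\le d/(4\sqrt n)$;
- $\tilde f=f$ at every point queried in the run on $f/\Lambda$.

Run the method on $f/\Lambda$ and multiply its output by $\Lambda$. With probability at least $0.8$, the result is within $\Lambda\epsilon+d/(4\sqrt n)$ of $\theta$. Lemma 5 then forces
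$$\epsilon^2\ge\frac{d^2}{16n\Lambda^2}.\tag{4}$$
It remains to choose $\tilde f$ and $\Lambda$ in each part.

**Part (i).** For $r>0$ we have $\|\nabla h(ru)\|^2=H(u)^2+\|\nabla_{\mathbb S}H(u)\|^2$. Averaging over $\theta$, $G$ and $Z$ gives
$$\mathbb E\|\nabla f(Z)\|^2=\frac{d^2}n+1+p(d-1)\le2pd.$$
By Markov's inequality and (3), we may take $\tilde f=f$ and $\Lambda^2=200pd$ in (4).

**Part (ii).** Cover $\mathbb S$ by at most $(3\sqrt p)^d$ caps of radius $p^{-1/2}$. Lemma 6 and a union bound give $\sup\|\nabla_{\mathbb S}H\|\le C\sqrt{pd\ln p}$ with probability at least $0.99$.

The odd function $H$ has a zero, so $\sup|H|\le\pi\sup\|\nabla_{\mathbb S}H\|$. Also, $\|\theta\|\le10\sqrt d$ with probability at least $0.99$. We may therefore take $\tilde f=f$ and $\Lambda^2=Cpd\ln p$.

**Part (iii).** Call $u\in\mathbb S$ *good* if
$$|h(z)-h(u)|\le40\sqrt{pd}\,\|z-u\|\quad\text{for all }z\in\mathbb R^d.$$
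For $z=rv$ with $v\in\mathbb S$, we have $|r-1|\le\|z-u\|$ and $r\|v-u\|\le2\|z-u\|$. Hence
$$\frac{|h(z)-h(u)|}{\|z-u\|}\le|H(u)|+2\sup_{v\ne u}\frac{|H(v)-H(u)|}{\|v-u\|}.$$
If $\|v-u\|\le p^{-1/2}$, integration along a geodesic bounds the last quotient by $\frac\pi2\sqrt p\,S_u$. If $\rho/2<\|v-u\|\le\rho$, the quotient is at most $2\sqrt p\,Y_{u,\rho}$. At most $d$ dyadic radii $\rho=2^ip^{-1/2}$ cover all remaining $v$.

Apply Lemma 6 with $t=5\sqrt d$, together with the Gaussian tail bound for $|H(u)|>5\sqrt d$. For each fixed $u$,
$$\mathbb P(u\text{ is not good})\le(d+3)e^{-25d/2}\le e^{-10d}.\tag{5}$$

Let $U$ be the cone over the good directions, together with the origin. By homogeneity, $h$ is $40\sqrt{pd}$-Lipschitz on $U$. Its McShane extension
$$\tilde h(z)=\inf_{y\in U}\big\{h(y)+40\sqrt{pd}\,\|z-y\|\big\}$$
has the same Lipschitz bound on $\mathbb R^d$ and equals $h$ on $U$. Put $\tilde f(z)=\langle\theta,z\rangle+\tilde h(z)$.

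Since $\tilde h(0)=0$, Cauchy–Schwarz and (5) give
$$\mathbb E\|\Phi(\tilde f)-\Phi(f)\|\le d\;\mathbb E\big[(40\sqrt{pd}+|H(u)|)\,\mathbf 1\{u\notin U\}\big]\le d(40d+1)e^{-5d}.$$
As $n\le4^d$, this is at most $d/(800\sqrt n)$. By Markov's inequality and (3), $\|\Phi(\tilde f)-\theta\|\le d/(4\sqrt n)$ with probability at least $0.98$.

Nonadaptive queries are independent of $G$. By (5), they all lie in $U$ except with probability $ne^{-10d}\le0.01$. Finally, $\|\theta\|\le10\sqrt d$ with probability at least $0.99$. So we may take $\Lambda=50\sqrt{pd}$. ∎

### A.4 Combining the Bounds

*Proof of Theorems 1 and 2.* Proposition 1 and Markov's inequality give all the upper bounds, since $\mathcal L\subset\mathcal W$. Proposition 2 gives the lower bound $cn^{-1-2/d}$ on both classes and for both kinds of query. This settles gradient queries. It also settles value queries when $k>10^{-6}d$, since $d/k$ is then bounded.

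Suppose that $k\le10^{-6}d$. If $n\ge d$, take the larger of the bounds in Propositions 2 and 3. If $n<d$, the optimal error is at least the optimal error with $d$ queries. Since $k(d,d)=1$, Proposition 3 bounds the latter below by an absolute constant. ∎

## B Proofs of Section 4

*Proof of Theorem 3.* Normalize as in Appendix A. For $\mathcal B$, instead replace $f$ by $z\mapsto f(x+\sigma z)$, which multiplies both $\Phi(f)$ and the C-LIME slope by $\sigma$. In every case $\|\Phi(f)\|\le1$.

**SmoothGrad.** On $\mathcal W$, the mean squared error is at most $1/n$, so Markov's inequality gives (b). On $\mathcal L$, changing one sample changes the norm of the error by at most $2/n$, so McDiarmid's inequality gives (a).

**C-LIME.** Let $Z_1,\dots,Z_n$ be the samples, and put
$$X_i=(1,Z_i),\qquad r(z)=f(z)-\mathbb Ef(Z)-\langle\Phi(f),z\rangle.$$
Then $\mathbb E[X_ir(Z_i)]=0$. The joint error in the intercept and slope is
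$$\Big(\frac1n\sum_iX_iX_i^\top\Big)^{-1}\zeta,\qquad\text{where }\zeta=\frac1n\sum_iX_i\,r(Z_i).$$
Multiplying the $X_i$ by independent random signs leaves the Gram matrix unchanged, and makes them centered, isotropic and subgaussian. For such vectors and $n\ge C(d+\ln(1/\delta))$, the Gram matrix is at least $I/2$ with probability $1-\delta/3$ (Vershynin, 2018, Theorem 4.6.1). It remains to bound $\|\zeta\|$.

On $\mathcal L$, the residual $r$ is centered and $2$-Lipschitz. On $\mathcal B$, it is a bounded function plus a linear function of slope at most $1$. In both cases $r(Z)$ has subgaussian norm at most $C$. For each unit vector $v$, the variable $\langle v,X_i\rangle r(Z_i)$ is therefore centered with subexponential norm at most $C$.

Apply Bernstein's inequality on a $1/2$-net of size $5^{d+1}$. With probability at least $1-\delta/3$,
$$\|\zeta\|\le C\Big(\sqrt{\frac{d+\ln(1/\delta)}n}+\frac{d+\ln(1/\delta)}n\Big).$$
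The first term dominates by our assumption on $n$. This proves (a) and (c).

On $\mathcal W$, we have $\mathbb Er^2\le\mathbb E\|\nabla r\|^2\le1$. For a compactly supported Lipschitz function $\phi$, integration by parts gives
$$\mathbb E[\|Z\|^2\phi^2]=d\,\mathbb E\phi^2+2\,\mathbb E[\phi\langle Z,\nabla\phi\rangle]\le d\,\mathbb E\phi^2+\tfrac12\mathbb E[\|Z\|^2\phi^2]+2\,\mathbb E\|\nabla\phi\|^2.$$
Applying this to cutoffs of $r$ and using Fatou's lemma gives $\mathbb E[\|Z\|^2r^2]\le2d+4$. Hence $\mathbb E\|\zeta\|^2\le(2d+5)/n$, and Markov's inequality proves (b). ∎

## C Proofs of Section 5

*Proof of Theorem 4.* As in Appendix B, take $x=0$ and $\sigma=1$. For the upper bound, use Theorem 3(c) when $n\ge Cd$, and output $0$ otherwise.

For the lower bound, first let $d<100$. Split $\{z:z_1\ge1\}$ into $2n$ sets of equal Gaussian measure, and let $b_i$ be their indicators. Then $\|\Phi(b_i)\|\ge c/n$. Lemma 4 gives squared error at least $c/n$, which suffices for bounded $d$.

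Now let $d\ge100$. By monotonicity in $n$, we may assume $n\ge32d$. With $F$ as in Section A.3, put $f(z)=\sin F(z/\|z\|)$ and $f(0)=0$. Then $f\in\mathcal B$. Define
$$\Psi=\frac{\sqrt e\,d}{\mathbb E\|Z\|}\,\Phi(f)=\sqrt e\,d\;\mathbb E_u[u\sin F(u)].$$
Since $H(u)$ is standard normal,
$$\mathbb E[\Psi\mid\theta]=d\,\mathbb E_u[u\sin\langle\theta,u\rangle].$$

For $u\ne\pm v$, the correlation $\langle u,v\rangle^p$ of $H(u)$ and $H(v)$ tends to $0$ as $p\to\infty$. By dominated convergence, $\mathbb E\|\Psi-\mathbb E[\Psi\mid\theta]\|^2\to0$. Choose an odd $p$ so large that this distance is at most $d/(8\sqrt n)$ with probability at least $0.99$.

By symmetry, $\mathbb E[\Psi\mid\theta]$ is parallel to $\theta$. The bounds $|\sin t-t|\le|t|^3/6$ and $\mathbb E_uu_1^4\le3/d^2$ then give
$$\|\mathbb E[\Psi\mid\theta]-\theta\|\le\frac{\|\theta\|^3}{2d}.$$
With probability at least $3/4$ we have $\|\theta\|\le2d/\sqrt n$. In that case the right side is at most $d/(8\sqrt n)$, because $n\ge32d$.

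Take any method with error $\epsilon$ on $\mathcal B$, run it on $f$, and multiply its output by $\sqrt e\,d/\mathbb E\|Z\|\le C\sqrt d$. With probability at least $0.64>32/d$, the result is within $C\sqrt d\,\epsilon+d/(4\sqrt n)$ of $\theta$. Lemma 5 forces $\epsilon^2\ge cd/n$. ∎
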